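# A Short Proof of the Mistake Bound for Online Multiple Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** The mistake bound of Hoi, Jin, Zhao and Yang for **Online Multiple Kernel Classification** (OMKC) is usually proved by running two round-by-round analyses, one for the *Hedge* algorithm and one for the *Perceptron* algorithm. We prove it in full, with the same constants, by comparing two areas and expanding one square. The proof has no recursive estimate to unroll and quotes no mistake bound. Its ingredients are classical, and its advantage over the shortest earlier proof we know lies in having fewer steps. The same two computations also remove a factor $1/\delta$ from the bound for OMKC with stochastic updating.

**Keywords** Online Learning · Multiple Kernels · Mistake Bounds · Perceptron · Hedge

## 1 Introduction

Learning a classifier and choosing its kernel are two basic tasks in machine learning. Hoi et al. (2013) studied how to do both online. Their deterministic algorithm trains one Perceptron for each of $m$ kernels and predicts by a weighted vote. Their main result, Theorem 1, bounds the mistakes of the vote by those of the best Perceptron, and these in turn by the regularized hinge loss of the best kernel.

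The original proof bounds the logarithm of the total weight from above and below, and inserts a recursion for the distance from each Perceptron to a comparator. We replace these steps by two direct observations:

- Each mistake of the vote occupies its own rectangle, of area at least $(1-\beta)/2$, under the curve $1/w$. Here $\beta$ is the discount parameter. The available area is exactly the one that the theorem requires.
- The Perceptron bound is the statement that a single squared norm is nonnegative.

Section 2 credits earlier work. Section 3 states the theorem and gives the whole proof. Section 4 applies the argument to stochastic updating. Section 5 compares it with the earlier proofs, and Section 6 concludes.

## 2 Related Work

We first review the two classical analyses and then their use with multiple kernels.

### 2.1 Online Learning

The idea of comparing the total weight with the weight of one expert is due to Littlestone and Warmuth (1994), and was extended to Hedge by Freund and Schapire (1997). We use it too. The usual presentation multiplies per-round contraction factors and then estimates a logarithm; see Slivkins (2019, Chapter 5). Bounding a sum by an area is the integral test, which is familiar in online learning from the analysis of adaptive step sizes (Orabona 2019).

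The Perceptron (Rosenblatt 1958) was analyzed for separable data by Novikoff (1962). Hinge-loss bounds appear in Gentile (2003), and Mohri and Rostamizadeh (2013) give short proofs based on the Cauchy–Schwarz inequality. Our expansion of a square is the usual proof of Bessel's inequality, with nonpositive cross terms in place of vanishing ones. It can also be read as the duality argument of Shalev-Shwartz and Singer (2006), or as the distance recursion of Hoi et al. (2013) summed in advance. Cesa-Bianchi and Lugosi (2003) treat both algorithms within one theory of potentials.

### 2.2 Kernel Learning

The combination of the Perceptron and Hedge over a pool of kernels comes from Jin et al. (2010) and Hoi et al. (2013). The latter paper also analyzes a stochastic variant with a smoothing parameter $\delta$, and obtains a bound proportional to $1/\delta$. Terms of order $1/\delta$ also occur in the bound for the budgeted algorithm of Lu et al. (2015).

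## 3 Proposed Analysis of Online Classification with Multiple Kernels

We fix the setting and the algorithm, and then state and prove the bound.

### 3.1 Problem Setting

Let $(x_1,y_1),\dots,(x_T,y_T)$ be any sequence in $\mathcal X\times\{-1,+1\}$, with $T\ge1$. Let $\kappa_1,\dots,\kappa_m$ be positive semidefinite kernels with $\kappa_i(x,x)\le1$. We write $\mathcal H_i$ for the reproducing kernel Hilbert space of $\kappa_i$, so that $\langle f,\kappa_i(x,\cdot)\rangle=f(x)$ for $f\in\mathcal H_i$. The quality of the $i$-th kernel is measured by

$$F_i=\inf_{f\in\mathcal H_i}\Big(\|f\|^2+2\sum_{t=1}^T\ell_t(f)\Big),\qquad \ell_t(f)=\max\big(0,\,1-y_tf(x_t)\big).$$

Below, $I(\cdot)$ denotes the indicator of a condition.

> **Algorithm 1** Deterministic OMKC (Hoi et al. 2013)
>
> **Input:** $\beta\in(0,1)$. **Initialization:** $f_i^1=0$ and $w_i^1=1$ for all $i$.
>
> **For** $t=1,\dots,T$:
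> 1. Set $W_t=\sum_i w_i^t$ and $\theta_i^t=w_i^t/W_t$.
> 2. Given $x_t$, predict $\hat y_t=\operatorname{sign}\big(\sum_i\theta_i^t\operatorname{sign}f_i^t(x_t)\big)$.
> 3. Given $y_t$, set $z_i^t=I\big(y_tf_i^t(x_t)\le0\big)$ for all $i$.
> 4. Set $w_i^{t+1}=w_i^t\beta^{z_i^t}$ and $f_i^{t+1}=f_i^t+z_i^ty_t\kappa_i(x_t,\cdot)$ for all $i$.

The weights $\theta_i^t$ are those defined by Hoi et al. just before their theorem. Line 12 of their pseudocode has the time index shifted by one.

### 3.2 The Mistake Bound

Define

$$L_i=\sum_{t=1}^Tz_i^t,\qquad e_t=\sum_{i=1}^m\theta_i^tz_i^t,\qquad M=\sum_{t=1}^TI\big(e_t\ge\tfrac12\big).$$

The count $M$ includes every round with $y_t\hat y_t\le0$, whichever value in $\{-1,0,1\}$ is given to $\operatorname{sign}0$, because $y_t\sum_i\theta_i^t\operatorname{sign}f_i^t(x_t)\ge1-2e_t$. A bound on $M$ therefore covers both expressions that Hoi et al. use for the number of mistakes.

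**Theorem 1** (Hoi et al. 2013) *For every sequence of examples and every $\beta\in(0,1)$, Algorithm 1 satisfies*

$$M\le\frac{2\ln(1/\beta)}{1-\beta}\min_iL_i+\frac{2\ln m}{1-\beta}\le\frac{2\ln(1/\beta)}{1-\beta}\min_iF_i+\frac{2\ln m}{1-\beta}.\tag{1}$$

*For $\beta=\sqrt T/(\sqrt T+\sqrt{\ln m})$, it satisfies*

$$M\le2\left(\Big(1+\sqrt{\tfrac{\ln m}{T}}\Big)\min_iF_i+\ln m+\sqrt{T\ln m}\right).\tag{2}$$

*Proof* Fix $i$.

*The area.* In round $t$, a share $e_t$ of the total weight is multiplied by $\beta$, so $W_t-W_{t+1}=(1-\beta)e_tW_t$. The rectangle $[W_{t+1},W_t]\times[0,1/W_t]$ thus has area $(1-\beta)e_t$. Since $m=W_1\ge\dots\ge W_{T+1}\ge w_i^{T+1}=\beta^{L_i}$, these rectangles stand side by side under the curve $1/w$ on $[\beta^{L_i},m]$. Hence

$$\frac{1-\beta}{2}M\le(1-\beta)\sum_{t=1}^Te_t\le\int_{\beta^{L_i}}^m\frac{dw}{w}=L_i\ln(1/\beta)+\ln m.\tag{3}$$

*The square.* Let $S=\{t:z_i^t=1\}$, so that $|S|=L_i$ and $f_i^t=\sum_{s\in S,\,s<t}y_s\kappa_i(x_s,\cdot)$. For every $f\in\mathcal H_i$,

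$$0\le\Big\|f-\sum_{t\in S}y_t\kappa_i(x_t,\cdot)\Big\|^2=\|f\|^2+\sum_{t\in S}\Big(\underbrace{\kappa_i(x_t,x_t)}_{\le\,1}+2\underbrace{y_tf_i^t(x_t)}_{\le\,0}-2\underbrace{y_tf(x_t)}_{\ge\,1-\ell_t(f)}\Big).\tag{4}$$

Each summand is at most $2\ell_t(f)-1$, so $L_i\le F_i$. As $i$ was arbitrary, this and (3) prove both inequalities in (1).

*The choice of $\beta$.* One more rectangle gives $\ln(1/\beta)=\int_\beta^1dw/w\le(1-\beta)/\beta$. For the stated $\beta$ we have $1/\beta=1+\sqrt{(\ln m)/T}$ and $(\ln m)/(1-\beta)=\ln m+\sqrt{T\ln m}$, so (1) gives (2). ∎

When $m=1$, the stated choice degenerates to $\beta=1$. In that case $M=L_1\le F_1$ by (4), so (2) still holds.

## 4 OMKC by Stochastic Updating

The proof never uses the fact that every erring classifier is updated. It needs only that every updated classifier has erred. It therefore extends to Algorithm 3 of Hoi et al. (2013), which predicts as above but in each round draws Bernoulli variables $b_i^t$ with conditional means

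$$p_i^t=(1-\delta)\frac{\theta_i^t}{\max_j\theta_j^t}+\frac{\delta}{m},$$

and uses $b_i^tz_i^t$ in place of $z_i^t$ in step 4. We keep the definitions of $e_t$ and $M$, so $M$ again counts every mistake.

**Theorem 2** *For every fixed sequence of examples, every $\beta\in(0,1)$ and every $\delta\in[0,1]$, stochastic updating satisfies*

$$\mathrm E[M]\le\frac{2m}{1-\beta}\Big(\ln(1/\beta)\min_iF_i+\ln m\Big).$$

*Proof* For each outcome of the draws, the area comparison in (3) and the expansion (4) apply with $b_i^tz_i^t$ in place of $z_i^t$. They give

$$(1-\beta)\sum_{t}\sum_i\theta_i^tb_i^tz_i^t\le\ln(1/\beta)\min_iF_i+\ln m.$$

Both $\theta_i^t$ and $z_i^t$ are determined before the draws of round $t$, so inside an expectation we may replace $b_i^t$ by $p_i^t$. It remains to show that $\sum_i\theta_i^tp_i^tz_i^t\ge1/(2m)$ whenever $e_t\ge1/2$.

In such a round, an erring classifier has weight at most $e_t$, and a correct one has weight at most $1-e_t\le e_t$. Thus $\max_j\theta_j^t\le e_t$. The Cauchy–Schwarz inequality gives $\sum_i(\theta_i^t)^2z_i^t\ge e_t^2/m$. Therefore

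$$\sum_i\theta_i^tp_i^tz_i^t\ge(1-\delta)\frac{e_t}{m}+\delta\frac{e_t}{m}\ge\frac1{2m}.\qquad∎$$

The bound in Theorem 3 of Hoi et al. is $1/\delta$ times this one, a factor of 100 at their experimental setting $\delta=0.01$. In this comparison we read the weights in their mistake count as normalized, as the vote and their proof require. Theorem 2 supports their conjecture that the preference of their bound for large $\delta$ comes from slack in the analysis.

## 5 Discussions

The shortest earlier proof of Theorem 1 that we know is assembled from textbook arguments, and is already shorter than the original. Table 1 compares it with ours.

Table 1: The steps in the two proofs. Both use the formula for $W_t-W_{t+1}$ and the bound $W_{T+1}\ge\beta^{L_i}$.

| Part | Textbook proof | Section 3.2 |
|---|---|---|
| Vote | Bound $W_{t+1}/W_t$ on mistaken and on correct rounds; deduce $W_{T+1}\le m\big(\frac{1+\beta}{2}\big)^M$ by induction; take logarithms; apply $\ln(1-x)\le-x$ | One area comparison, (3) |
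| Perceptron | Bound the norm recursively, bound the correlation with $f$, and combine by Cauchy–Schwarz and $2ab\le a^2+b^2$; or derive and telescope a distance recursion | One expansion, (4) |
| Choice of $\beta$ | Apply $\ln x\le x-1$ and substitute | One rectangle and the same substitution |

The saving has clear limits. The area comparison does the work of $\ln(1-x)\le-x$ for all rounds at once, and (4) does the same for the distance recursion. Our proof thus has fewer steps and reaches the stated constants directly, but it rests on the same facts about the two update rules. Its gain over the textbook proof is modest, and we do not claim a new principle. The textbook route also gives a slightly better constant than Theorem 1 if its last estimate is omitted.

The two halves of the proof are closely related. Appendix A shows that the first inequality of (1), with its exact constant, is itself a case of the Perceptron bound. The whole of (1) can therefore be derived from the expansion (4), although the area comparison is the shorter route.

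## 6 Conclusions

We proved the OMKC mistake bound at full strength from one area comparison and one expanded square. Both computations hold for any rule that updates only erring classifiers, and this gave a bound for stochastic updating that does not depend on the smoothing parameter.

## Appendix A: The Bound for the Vote as a Perceptron Bound

Let $u_1,\dots,u_n$ and $f$ be vectors in a real Hilbert space such that, for all $k$,

$$\|u_k\|\le1,\qquad\Big\langle u_k,\sum_{j<k}u_j\Big\rangle\le0,\qquad\langle f,u_k\rangle\ge1.$$

Expanding as in (4) gives $0\le\|f-\sum_ku_k\|^2\le\|f\|^2-n$, which is the bound of Novikoff (1962).

Now work in $L^2[\beta^{L_i},m]$. For each of the $M$ rounds with $e_t\ge1/2$, take

$$u_t(w)=\frac{I(W_{t+1}<w<W_t)}{\sqrt{W_t-W_{t+1}}},\qquad\text{and let}\qquad f(w)=\sqrt{\frac{2}{(1-\beta)w}}.$$

The $u_t$ are orthonormal. Since $f$ is decreasing,

$$\langle f,u_t\rangle\ge f(W_t)\sqrt{W_t-W_{t+1}}=\sqrt{2e_t}\ge1.$$

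Hence $M\le\|f\|^2=\frac{2}{1-\beta}\big(L_i\ln(1/\beta)+\ln m\big)$. ∎
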